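# Stationary Equilibria with First-order and Higher-order Beliefs in Asymmetric Information Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for asymmetric information stochastic games (AISGs) usually let a player's action depend only on its current belief. When the state is observed, the theorems of Shapley and Fink justify this restriction. When information is private, beliefs depend on strategies, and exact equilibria of this form may not exist. We prove that approximate ones always do. For every $\varepsilon>0$, every finite discounted AISG, with any number of players and any information structure, has a profile that is $\varepsilon$-optimal after every private history and in which each player acts only on its current hierarchy of beliefs about the current state. For almost all transition and observation kernels, the first-order belief suffices and obeys a conjectural filter with exact forecasts. In zero-sum games, a single continuous policy on beliefs of a fixed finite order is $\varepsilon$-optimal from every prior and at every date. Three examples show that $\varepsilon$ cannot be zero, that first-order exact equilibria fail on an open set of games, and that the general theorem needs the whole hierarchy.

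## I. Introduction

A discounted stochastic game with observed states has an equilibrium in which actions depend only on the current state [2], [3]. For a single controller with a hidden state, the current belief plays the same role. Many methods for asymmetric information stochastic games (AISGs) combine these two principles. In particular, the conjectural online learning (COL) method of Li, Hammar, Stadler and Zhu [1] uses strategies defined on first-order beliefs, under arbitrary information structures.

The combination faces two obstacles. First, a player may need beliefs about the other players' beliefs. Second, the strategies determine which histories share a belief. The set of belief-based profiles is therefore neither convex nor closed in general, and the usual fixed-point arguments do not apply. Exact belief-based equilibria can fail to exist even when all players share a common belief [9].

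This leads to the question we address: *does every AISG have near-equilibria in which players act only on their current beliefs, and how many orders of belief do they need?*

Our main observation is that the closure of the set of completely mixed belief-based profiles is a product of simplices. We find a fixed point in this product and then perturb it into a belief-based profile. A pumping argument shows that the effect of the perturbation does not accumulate over time. The paper makes four **contributions**.

1. Every finite discounted AISG has, for every $\varepsilon>0$, a stationary belief-based profile that is $\varepsilon$-optimal after every history (Thm. 1). This extends Fink's theorem, up to $\varepsilon$, to arbitrary private information.
2. For almost all kernels in the model of [1], first-order beliefs suffice, and a filter of the COL type computes them exactly (Thm. 2).
3. In zero-sum games, one continuous policy of finite order is $\varepsilon$-optimal for all priors and dates (Thm. 3). This is the corresponding extension of Shapley's theorem.
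4. Three examples mark the limits of these results (Prop. 1).

## II. Asymmetric Information Stochastic Game

We study the game
$$\Gamma=\langle \mathcal N,\mathcal S,\{\mathcal A^k,\mathcal O^k,c^k\}_{k\in\mathcal N},q,u,\gamma\rangle .$$
The sets of players, states, actions and observations are finite. We write $N=|\mathcal N|$ and $A=\max_k|\mathcal A^k|$. Stage costs $c^k(s,a)$ lie in $[-1,1]$, and $\gamma\in(0,1)$.

The *information structure* $u$ is a finitely supported law of $(s_1,(x^k)_k)$, where $x^k$ is the initial signal of player $k$. At date $t$ the players choose $a_t=(a_t^k)_k$. Then $(s_{t+1},(o^k_{t+1})_k)$ is drawn from $q(\cdot\mid s_t,a_t)$. Player $k$ knows only
$$h^k_t=(x^k,a^k_1,o^k_2,\dots,a^k_{t-1},o^k_t),$$
and its strategy $\pi^k$ maps such histories to $\Delta(\mathcal A^k)$. It minimizes
$$J^k_u(\pi)=\mathbb E^\pi\sum_{t\ge1}\gamma^{t-1}c^k(s_t,a_t).$$

The model of [1] is the special case that we call *product form*. There $s_1\sim \mathbf b_1$ and $s_{t+1}\sim f(\cdot\mid s_t,a_t)$, the observations $o_t^k\sim z^k(\cdot\mid s_t)$ are drawn independently, and $x^k=o^k_1$.

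A profile is *completely mixed* if it always gives every action positive probability. A history or play is *feasible* if it has positive probability under such a profile. No other history can occur under any profile, so we consider only feasible ones. Let $\mathcal H_{\le t}$ be the finite set of all players' histories of date at most $t$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm.

### A. Belief Hierarchy and Stationarity

Following [4], let $Z_0$ be a point and let $Z_{n+1}=\Delta(\mathcal S\times Z_n^{N-1})$, with the weak topology. The belief $\beta_0$ is constant. For a history $h$ of player $k$ at date $t$, define
$$\beta_{n+1}(h;\pi)=\text{law under }\pi\text{ of }\big(s_t,(\beta_n(h^j_t;\pi))_{j\ne k}\big)\text{ given }h^k_t=h .$$
Thus $\beta_1$ is the first-order belief $\mathbf b^k_t\in\Delta(\mathcal S)$, and $\beta_\infty=(\beta_n)_n$ is the belief hierarchy. Marginalization gives a continuous map $Z_{n+1}\to Z_n$ that sends $\beta_{n+1}$ to $\beta_n$. Beliefs at date $t$ depend only on the restriction of $\pi$ to $\mathcal H_{\le t-1}$.

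**Definition 1.** Let $1\le n\le\infty$. A profile $\pi$ is *stationary of order $n$* if there are maps $\sigma^k$, called *policies*, such that $\pi^k(h)=\sigma^k(\beta_n(h;\pi))$ at every history of positive probability. It is *stationary* if this holds for $n=\infty$.

A policy has no access to the date or to the history. Its only input is the exact Bayesian belief. Conversely, policies with completely mixed values *generate* a unique profile, by forward recursion on the date.

**Definition 2.** A *sequential $\varepsilon$-equilibrium* is a completely mixed profile under which no player $k$, at any history $h_t^k$, can lower
$$\mathbb E\Big[\sum_{\tau\ge t}\gamma^{\tau-t}c^k(s_\tau,a_\tau)\,\Big|\,h^k_t\Big]$$
by more than $\varepsilon$ by changing its continuation strategy.

The same $\varepsilon$ applies to all histories, however late or unlikely. Truncating the horizon therefore does not produce such a profile.

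### B. Belief-based Equilibria

Exact Markov equilibria exist when common-information beliefs do not depend on the strategies [6]. For strategy-dependent beliefs, the decompositions in [7], [8] yield an equilibrium provided their fixed-point equations can be solved. Tang, Subramanian and Teneketzis [9] show that suitable strategy-independent compressions of the history preserve existence, while compression to the common belief does not. They ask whether a strategy-dependent compression can guarantee existence. Theorem 1 shows that compression to the belief hierarchy does so, up to an arbitrarily small error. The classes of histories in our proof are related to their mutually sufficient information and to the payoff-relevant partitions of Maskin and Tirole [10].

In zero-sum games, the value satisfies a recursion on distributions of hierarchies [5], but this does not supply stationary strategies. Sokota et al. [11] use regularization to recover equilibria of finite-horizon games from public belief states. We borrow their use of regularization. Without public information, their state is a distribution over entire private histories, whereas Theorem 3 uses a player's own belief of fixed order. No single order works for all zero-sum games [12]. Evidence that low orders suffice in linear-quadratic games appears in [13].

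To our knowledge, no earlier result gives stationary belief-based approximate equilibria under arbitrary information structures.

## III. Stationary Equilibria

### A. Existence under Arbitrary Information

**Theorem 1.** *For every $\varepsilon>0$, every AISG has a stationary sequential $\varepsilon$-equilibrium.*

The theorem assumes no common information, ergodicity, full support or genericity.

*Proof sketch.* The full proof is in Appendix A. By induction on the date, we group histories into classes such that two histories are in the same class exactly when their hierarchies agree under every completely mixed profile that is constant on classes. Any further coincidence of hierarchies imposes a nontrivial polynomial equation on the profile. Hence almost every profile that is constant on classes is stationary.

The classes update recursively and determine each player's decision problem. A fixed-point argument therefore gives a near-equilibrium that is constant on classes, and we perturb it at random.

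A class may recur infinitely often, so a small perturbation could in principle move late beliefs a long way. To exclude this, we compute the belief of each class at a shortest representative. Along any play that leads to such a history, no player visits a class twice. A perturbation that is summable over classes thus moves all beliefs uniformly little. ∎

### B. First-order Beliefs and Exact Conjectures

In a product-form game, a *conjecture* of player $k$ is a map $\hat\pi:\mathcal S\times\Delta(\mathcal S)\to\Delta(\mathcal A^{-k})$. It defines the filter
$$\mathbf b^k_{t+1}(s')\propto z^k(o^k_{t+1}\mid s')\sum_{s,a^{-k}}\mathbf b^k_t(s)\,\hat\pi(a^{-k}\mid s,\mathbf b^k_t)\,f(s'\mid s,a^k_t,a^{-k}).\tag{1}$$
The filter of COL is the case in which $\hat\pi$ ignores $s$. Dependence on $s$ allows for opponents who have their own information about the state.

**Theorem 2.** *Fix the finite sets of a product-form game, with $|\mathcal S|\ge2$. For Lebesgue-almost every $(\mathbf b_1,f,(z^k)_k)$, the following holds for all costs, all $\gamma$ and all $\varepsilon>0$.*

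1. *There is a sequential $\varepsilon$-equilibrium that is stationary of order $1$.*
2. *In this equilibrium, each player has a conjecture under which (1) returns its true first-order belief. The resulting forecasts of the stage cost and of the next observation are exact at every history.*

So the architecture of [1], with state-dependent conjectures, can generically represent approximate equilibria of the true game.

*Proof sketch.* For almost all kernels, distinct histories give distinct first-order beliefs under the uniform profile. The random perturbation in Theorem 1 then almost surely has the same property. See Appendix B. ∎

In this construction the belief identifies the history, so Theorem 2 gives no saving in memory. The policies in Theorems 1 and 2 also depend on the prior and may be discontinuous. In zero-sum games we can remove both of these last two features.

### C. Equilibrium Analysis in Zero-sum AISGs

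Let $N=2$ and $c^1=-c^2=c$, and write $J_u=J^1_u$. Define
$$\operatorname{Gap}_u(\pi)=\max_{\tilde\pi^2}J_u(\pi^1,\tilde\pi^2)-\min_{\tilde\pi^1}J_u(\tilde\pi^1,\pi^2).$$

**Theorem 3.** *Fix $q,c,\gamma$ and $\varepsilon>0$. There are a finite $n$ and continuous, completely mixed policies $\sigma^k:Z_n\to\Delta(\mathcal A^k)$ such that, for every information structure $u$, the generated profile $\pi$ satisfies $\operatorname{Gap}_u(\pi)\le\varepsilon$.*

The law of $(s_t,h^1_t,h^2_t)$ under $\pi$ is itself an information structure. The bound therefore holds for the continuation game at every date, with the same $n$. A player computes its beliefs as if the opponent followed $\sigma$, but its guarantee holds against every opponent. The proof also tolerates small uniform errors in $\sigma$, so a finite table on $Z_n$ suffices.

*Proof sketch.* Add a small quadratic penalty on mixed actions. In the penalized game, all nearly optimal strategies have nearly the same first move. Running exponential weights separately for each signal produces such a strategy, and after $n$ rounds it is a continuous function of $\beta_n$ that does not depend on $u$. We let $\sigma$ be its first move. Applying $\sigma$ at every date then tracks a saddle point of the penalized game. See Appendix C. ∎

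Two standard classes illustrate these theorems. A two-player game is *one-sided* [14] if player 1 observes the state and the history of player 2. A game has *independent types* [7], [8] if $s=(s^k)_k$, the components start independently and evolve independently given the actions, and player $k$ observes exactly $s^k_t$ and all past actions. In that case let $p_t$ be the law of $s_t$ given the past actions.

**Corollary 1.** *In one-sided games, the profiles in Theorems 1 and 3 have the form $\sigma^1(s_t,\mathbf b^2_t)$, $\sigma^2(\mathbf b^2_t)$. With independent types, they have the form $\sigma^k(s^k_t,p_t)$. In the case of Theorem 3, these maps are continuous and independent of the prior.*

*Proof.* In a one-sided game, player 1 knows $(s_t,\mathbf b_t^2)$, and player 2 assigns $s_t$ the law $\mathbf b^2_t$. With independent types, the probability of a play factorizes over the players given the actions. Player $k$ therefore assigns the other types the law $\prod_{j\ne k}p^j_t$. In both cases, induction on $n$ shows that $\beta_n$ is a fixed continuous function of the stated arguments. ∎

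The intrusion response game of [1] is one-sided and zero-sum. Its defender can thus run a first-order filter with one fixed conjecture, apply one continuous policy, and stay within $\varepsilon$ of the minimax cost against every attacker.

## IV. Case Study: Three Attacker–Defender Games

**Proposition 1.**

(a) *Some zero-sum game has no stationary Nash equilibrium.*

(b) *There is a nonempty set of product-form games, open with respect to the prior, the kernels and both cost functions, in which no Nash equilibrium is stationary of order $1$.*

(c) *Some zero-sum product-form game has no sequential $\frac1{16}$-equilibrium that is stationary of finite order.*

Part (a) is the phenomenon identified in [9]. Part (b) shows that genericity does not allow $\varepsilon=0$ in Theorem 2. Part (c) shows that Theorem 1 needs the whole hierarchy, that Theorem 2 needs its exceptional set, and that the guarantee of Theorem 3 cannot hold at every history. In each example, player 1 is the attacker and pays the cost to player 2, the defender.

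*Proof of (a).* The first state is a publicly observed fair bit $y$. The attacker secretly picks a target $v\in\{0,1\}$ and pays $\gamma/2$ if $v\ne y$. The second state is $v$. The defender then inspects one target, and the attacker pays $1$ if it is $v$. Play then moves to a costless absorbing state.

For each $y$ this is a $2\times2$ game with a unique equilibrium: $v$ is uniform, and the defender inspects $y$ with probability $3/4$. The defender's hierarchy at date 2 is the same for both values of $y$, but its mixed actions differ. ∎

This example also shows how Theorem 1 works. Let the attacker pick $y$ with probability $\frac12+\varepsilon$, and let the defender inspect the more likely target with probability $3/4$. This profile is stationary, and neither player loses more than $\varepsilon$.

*Proof of (b).* We define a game $\Gamma_0$, whose costs can be rescaled into $(-1,1)$. Let $\mathcal S=\{0,1\}$, $s_1=1$ and $\gamma=\frac12$. Each observation set is a singleton. The defender chooses $(d,g)\in\{L,R\}\times\{0,1\}$. The attacker either rests or is active, and when active it chooses $(m,v_L,v_R)\in\{L,R\}\times\{0,1\}^2$. The next state is $1$ with probability $v_d/4$ if the attacker is active, and it is $0$ otherwise. With $\kappa_L=\frac14$ and $\kappa_R=\frac12$, the cost is
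$$c=(8s-1)g+\mathbf 1_{\rm active}\big[100(1-2s)+\mathbf 1_{m=d}-\kappa_dv_d\big].$$

In every game close to $\Gamma_0$ and at every date $t\ge2$, the bracket has conditional mean at least $48$ given the past and the current actions. The discounted sum of the first term varies by at most $16$. Resting forever is therefore strictly better than being active, so every best response of the attacker rests from date 2 on.

In $\Gamma_0$, a best response is active at date 1. Let $p_d$ be the probability that the defender first picks $d$, and let $\bar g_d$ be the conditional probability that it then picks $g_2=1$. The defender's strategy guarantees
$$7\,\mathbb P(g_1=1)-100+\min(p_L,p_R)+\sum_dp_d\min\Big(-\frac{\bar g_d}2,\ \frac{\bar g_d}2-\kappa_d\Big)-\sum_{t\ge3}\gamma^{t-1}\mathbb P(g_t=1).$$
Every maximizer has $g_1=1$, $p_L=p_R=\frac12$ and $\bar g_d=\kappa_d$.

Strategy spaces are compact, and costs are jointly continuous in the game and the profile. Hence, in every equilibrium of every sufficiently close game, both first actions $(d,1)$ have positive probability and are followed by $g_2=1$ with probability near $\kappa_d$. These two probabilities are distinct and lie in $(0,1)$.

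Let $W_g(b)$ be the defender's best continuation payoff at date 2 against a resting attacker, when $\mathbb P(s_2=1)=b$ and $g_2=g$. It is a supremum of affine functions of $b$. Their slopes equal $8g$ in $\Gamma_0$ and are within $1$ of $8g$ in nearby games. So $W_1-W_0$ is strictly increasing. The defender mixes over $g$ at both histories, so both beliefs equal the unique zero of $W_1-W_0$. The same first-order belief thus carries two different mixed actions. ∎

*Proof of (c).* We adapt the contagion argument of [15]. Both players see a fair bit $w$ at date 1. An independent time $\theta\ge1$ has $\mathbb P(\theta=j)\propto7^{-j}$. Player 1 at even dates $t$, and player 2 at odd dates $t$, is told whether $\theta\le t$. Player 1 thus learns the cell of $\theta$ among $\{1,2\},\{3,4\},\dots$, and player 2 learns it among $\{1\},\{2,3\},\{4,5\},\dots$

Actions are bits and affect neither states nor observations. The *follower* is player 1 if $\theta$ is odd and player 2 otherwise. At each date $t\ge\theta$, the follower pays $1$ to the other player if its action differs from a reference bit. The reference is $w$ if $\theta=1$, and the other player's action if $\theta\ge2$.

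The state records the parity of $t$, whether $t=1$, whether $\theta\le t$, and, if $\theta\le t$, the parity of $\theta$. It records $w$ exactly when $t=1$ or $\theta=1$. This is a finite product-form game.

Fix a finite $n$, a date $t\ge n+2$ and a sequential $\frac1{16}$-equilibrium. Best responses are myopic, so the expected stage regret is at most $\frac1{16}$ at every history.

We claim that, for $1\le i\le n+1$, a player with cell $\{i,i+1\}$ plays $w$ at date $t$ with probability at least $3/4$. This player assigns probability $7/8$ to $\theta=i$, in which case it is the follower. The reference bit is then $w$ with probability at least $3/4$, by definition if $i=1$ and by induction otherwise. Playing $1-w$ therefore costs at least $\frac78\cdot\frac12-\frac18=\frac5{16}$ more than playing $w$. The claim follows.

On the other hand, $\beta_m$ does not depend on $w$ at cells whose least element is at least $m+1$. This follows by induction on $m$. The state does not contain $w$ when $\theta\ge2$, and the least elements of two intersecting cells differ by at most one. So the cell $\{n+1,n+2\}$ has the same $\beta_n$ for both values of $w$, while its mixed actions differ. ∎

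## V. Conclusion

Current beliefs support approximate equilibria in every finite discounted AISG. In general the whole hierarchy is needed, while for almost all product-form kernels the first order is enough. In zero-sum games, a continuous policy of finite order works for all priors at once. These are existence results: we do not show that COL or another learning rule converges to these equilibria, and we do not optimize the order in Theorem 3. Learning the policy of Theorem 3 from private feedback is a natural next problem.

## Appendix

### A. Full Proof of Theorem 1

Histories are compared only when they belong to the same player. Their dates may differ.

**Lemma 1.** *There is an equivalence relation $\sim$ on histories with the following property. If $\Pi$ is the set of completely mixed profiles that are constant on its classes, then*
$$h\sim h'\iff\beta_\infty(h;\pi)=\beta_\infty(h';\pi)\ \text{ for all }\pi\in\Pi .$$
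*Every completely mixed stationary profile belongs to $\Pi$.*

*Proof.* Let $\Pi_0$ be the set of all completely mixed profiles. For $t\ge1$, define $\sim_t$ on $\mathcal H_{\le t}$ by equality of $\beta_\infty$ under every $\pi\in\Pi_{t-1}$. Let $\Pi_t$ be the set of completely mixed profiles that are constant on the classes of $\sim_t$.

We show by induction that $\sim_{t+1}$ restricts to $\sim_t$. The sets $\Pi_t$ and $\Pi_{t-1}$ have the same restrictions to $\mathcal H_{\le t-1}$. This is vacuous for $t=1$, and for $t>1$ it holds because $\sim_t$ restricts to $\sim_{t-1}$. Beliefs on $\mathcal H_{\le t}$ depend only on these restrictions, which completes the induction.

Let $\sim$ be the union of the relations $\sim_t$. Then $\Pi$ and $\Pi_{t-1}$ have the same restrictions to $\mathcal H_{\le t-1}$, which gives the stated equivalence.

Finally, suppose that $\pi\in\Pi_{t-1}$ is stationary. Histories related by $\sim_t$ have equal hierarchies under $\pi$, and hence equal mixed actions. So $\pi\in\Pi_t$, and by induction $\pi\in\Pi$. ∎

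Write $[h]$ for the class of $h$. The set $\Pi$ is a countable product of open simplices, one for each class, and we give it the product topology. A *random profile* is an element of $\Pi$ whose coordinates are independent and have densities on their simplices.

**Lemma 2.** *Let $n$ be finite. If $\beta_n(h;\pi_0)\neq\beta_n(h';\pi_0)$ for some $\pi_0\in\Pi$, then any random profile $\pi$ satisfies $\beta_n(h;\pi)\ne\beta_n(h';\pi)$ almost surely.*

*Proof.* Choose $t$ with $h,h'\in\mathcal H_{\le t}$. Consider sequences $P_0,\dots,P_n$ of partitions of $\mathcal H_{\le t}$ in which each cell belongs to one player. Call such a sequence *valid for $\pi$* if, for each $m<n$, any two histories in one cell of $P_{m+1}$ give the same joint conditional law to the state and the $P_m$-cells of the opponents' histories.

For a valid sequence, $\beta_m(\cdot\,;\pi)$ is constant on the cells of $P_m$, by induction on $m$. Conversely, the level sets of $\beta_0,\dots,\beta_n$ form a valid sequence. Thus $\beta_n(h;\pi)=\beta_n(h';\pi)$ exactly when some sequence that puts $h$ and $h'$ in one cell of $P_n$ is valid.

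There are finitely many such sequences. After clearing the positive denominators in Bayes' rule, the validity of each is a system of polynomial equations in finitely many coordinates of $\pi$. Some equation of each system fails at $\pi_0$, and it therefore fails almost everywhere. ∎

Call $\pi\in\Pi$ *separating* if inequivalent histories have different hierarchies under $\pi$. A separating profile is stationary. There are countably many pairs of histories, so Lemmas 1 and 2 show that every random profile is almost surely separating. In particular, separating profiles are dense in $\Pi$.

For a history $h$ of player $k$ at date $t$, let $\mu_\pi(h)$ be the law of $(s_t,([h^j_t])_{j\ne k})$ given $h$.

**Lemma 3.** *Let $h\sim h'$.*

(i) *$\mu_\pi(h)=\mu_\pi(h')$ for every $\pi\in\Pi$.*

(ii) *If the extension $(h,a,o)$ is feasible, then so is $(h',a,o)$, and the two are equivalent.*

*Proof.* (i) Let $h,h'\in\mathcal H_{\le t}$, and first suppose that $\pi$ is separating. Since $\mathcal H_{\le t}$ is finite, for large $m$ the level sets of $\beta_m$ on it are exactly the classes. The equality $\beta_{m+1}(h;\pi)=\beta_{m+1}(h';\pi)$ then says that $\mu_\pi(h)=\mu_\pi(h')$. Both sides are continuous in $\pi$, so density gives the general case.

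(ii) Fix $\pi\in\Pi$. Given $h$ and the player's action $a$, the joint law of
$$s_{t+1},\qquad o^k_{t+1},\qquad\big([h^j_t],a^j_t,o^j_{t+1}\big)_{j\ne k}$$
is determined by $\mu_\pi(h)$ and $a$, because $\pi$ is constant on classes. By (i), this law depends only on $([h],a)$. This proves the claim about feasibility.

Now suppose that, for every player, $\beta_m$ at an extended history depends only on the previous class, the action and the observation. This is true for $m=0$. Conditioning the joint law above on $o^k_{t+1}$ shows that it is then true for $m+1$. So the two extensions have the same hierarchy under every $\pi\in\Pi$. ∎

**Lemma 4.** *Let $\delta_C>0$ satisfy $\sum_C\delta_C\le\delta$, where the sum runs over the classes of all players. Suppose that $\pi,\pi^*\in\Pi$ satisfy*
$$\Big|\ln\frac{\pi(a\mid C)}{\pi^*(a\mid C)}\Big|\le\delta_C\quad\text{for all }C\text{ and }a.\tag{A.1}$$
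*Then $\|\mu_\pi(h)-\mu_{\pi^*}(h)\|_1\le e^{2\delta}-1$ for every history $h$.*

*Proof.* By Lemma 3(i), we may assume that $h$ has the least date $t$ in its class. Let $k$ be its owner, and consider any feasible play up to date $t$ with $h^k_t=h$. We claim that no player visits a class twice along this play.

Suppose that $h^j_\tau\sim h^j_{\tau'}$ with $\tau<\tau'\le t$. Delete the segment between these dates from $h^j_t$. By repeated use of Lemma 3(ii), the result is a feasible history $\tilde h\sim h^j_t$ of date $t'=t-(\tau'-\tau)<t$.

If $j=k$, this contradicts the choice of $h$. If $j\ne k$, then $\mu_\pi(h^j_t)$ gives positive probability to player $k$ being in the class $[h]$. By Lemma 3(i), so does $\mu_\pi(\tilde h)$. Hence $[h]$ contains a history of date $t'$, which is again a contradiction.

The ratio of the probabilities of the play under $\pi$ and $\pi^*$ therefore contains at most one factor for each class. By (A.1) it lies in $[e^{-\delta},e^{\delta}]$. After conditioning on $h$, the ratio lies in $[e^{-2\delta},e^{2\delta}]$, and the bound follows. ∎

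*Proof of Theorem 1.* For $\pi\in\Pi$, let $Q_\pi(h,a)$ be the least cost-to-go that the owner of $h$ can obtain against the others' strategies when it starts with action $a$.

By Lemma 3(ii), the opponents' future behavior is determined by their current classes and their future actions and observations. The cost of any continuation strategy therefore depends on $h$ only through $\mu_\pi(h)$. By Lemma 3(i), we may write $Q_\pi(C,a)$ with $C=[h]$. We have $|Q_\pi|\le(1-\gamma)^{-1}$. Also, $Q_\pi(C,a)$ is continuous in $\pi$, since it is the uniform limit of its finite-horizon versions.

*Step 1: a fixed point.* Fix $\eta>0$ and define the logit response [16] by
$$F(\pi)(a\mid C)\propto\exp\big(-Q_\pi(C,a)/\eta\big).$$
Let $K\subset\Pi$ consist of the profiles whose entries are all at least $A^{-1}e^{-2/(\eta(1-\gamma))}$. This is a nonempty compact convex subset of a locally convex space, and $F$ maps it continuously into itself. The Schauder–Tychonoff theorem gives $\pi^*=F(\pi^*)$.

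Define the one-step regret
$$R_\pi(C)=\sum_a\pi(a\mid C)Q_\pi(C,a)-\min_aQ_\pi(C,a).$$
The logit distribution minimizes expected cost minus $\eta$ times entropy. Hence $R_{\pi^*}(C)\le\eta\ln A$ for every $C$.

*Step 2: perturbation.* Choose $\delta$ and $(\delta_C)$ as in Lemma 4, and put $\rho=e^{2\delta}-1$. Draw each $\pi(\cdot\mid C)$ independently and uniformly from the neighborhood defined by (A.1). Almost surely $\pi$ is separating, and hence stationary.

Fix a history and a continuation strategy of its owner, and compare play against $\pi$ and against $\pi^*$. By Lemma 4, the initial laws of the state and the opponents' classes differ by at most $\rho$ in $\ell_1$. Given their classes, the laws of the opponents' joint action differ by at most $\rho$ at each date. So the laws of the state and actions $\tau$ dates later differ by at most $(\tau+2)\rho$. Consequently,
$$|Q_\pi-Q_{\pi^*}|\le\frac{2\rho}{(1-\gamma)^2},\qquad \sup_CR_\pi(C)\le\eta\ln A+\frac{5\rho}{(1-\gamma)^2}.$$

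Let $L<\infty$ be the supremum, over players and histories, of the gain from deviating from $\pi$. Separating the first step from the later ones gives $L\le\sup_CR_\pi(C)+\gamma L$. Thus $L\le\varepsilon$ when $\eta$ and $\delta$ are small enough. ∎

### B. Full Proof of Theorem 2

We may assume that all entries of $\mathbf b_1$, $f$ and $z^k$ are positive, so that every history is feasible.

Fix a player $k$. Let $D_o$ be the diagonal matrix with entries $z^k(o\mid s)$. Let $P_a$ be the transition matrix when $k$ plays $a$ and the others play uniformly. Under the uniform profile, the first-order belief at $(o_1,a_1,\dots,o_t)$ is proportional to
$$\mathbf b_1D_{o_1}P_{a_1}D_{o_2}\cdots P_{a_{t-1}}D_{o_t}.$$
Equality of the beliefs at two given histories is thus a system of polynomial equations in $(\mathbf b_1,f,z^k)$. We exhibit one parameter at which all distinct histories have distinct beliefs.

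Since $|\mathcal S|\ge2$, we can choose a positive $z^k$ whose vectors $z^k(o\mid\cdot)$ are pairwise nonproportional. Next choose positive distributions $\mathbf b_1$ and $(p_a)_{a\in\mathcal A^k}$ so that all the vectors $\mathbf b_1D_o$ and $p_aD_o$ are pairwise nonproportional. A generic choice does this. Set
$$f(s'\mid s,a)=(1-\zeta)\,p_{a^k}(s')+\zeta\,\mathbf 1_{s'=s}.$$
The update after $(a,o)$ sends $\mathbf b$ to the normalization of $((1-\zeta)p_a+\zeta\mathbf b)D_o$. For small $\zeta>0$, these maps are injective, have disjoint images, and miss every date-1 belief. A belief therefore determines the last pair $(a,o)$ and the previous belief, and so it determines the whole history.

It follows that each of the countably many polynomial systems holds only on a null set. Outside the union of these sets, the uniform profile gives distinct first-order beliefs to distinct histories of each player.

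The uniform profile belongs to $\Pi$. By Lemma 2 with $n=1$, the random equilibrium $\pi$ from Appendix A almost surely has the same injectivity property. It is therefore stationary of order $1$, which proves part 1.

For part 2, let $h(\mathbf b)$ be the unique history of player $k$ with belief $\mathbf b$, and let $t$ be its date. Define
$$\hat\pi(a^{-k}\mid s,\mathbf b)=\mathbb P^\pi\big(a^{-k}_t=a^{-k}\mid s_t=s,\ h^k_t=h(\mathbf b)\big),$$
and define $\hat\pi$ arbitrarily at beliefs that do not occur. Given $h^k_t$, the action $a^k_t$ is independent of $(s_t,a^{-k}_t)$. Hence $\mathbf b(s)\hat\pi(a^{-k}\mid s,\mathbf b)$ is the true law of $(s_t,a^{-k}_t)$ given $(h^k_t,a^k_t)$. Both forecasts are therefore exact, and (1) is Bayes' rule. ∎

### C. Full Proof of Theorem 3

Fix $\eta\in(0,1)$ and put
$$Y^k=\{y\in\Delta(\mathcal A^k):y(a)\ge\eta/|\mathcal A^k|\text{ for all }a\}.$$
In the penalized game $\Gamma^\eta(u)$, strategies take values in $Y^k$, and the stage cost is
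$$c(s_t,a_t)+\eta|\pi^1(h^1_t)|^2-\eta|\pi^2(h^2_t)|^2 .$$
Its total cost $J^\eta_u$ is bounded in absolute value by $G=2/(1-\gamma)$.

This game has a saddle point. Let $r^k(h)$ be the product of player $k$'s own action probabilities along $h$, and put $r^k(h,a)=r^k(h)\pi^k(a\mid h)$. These weights identify the strategy set with a convex set that is compact in the product topology. For fixed $r^2$, the cost is a linear function of $r^1$ plus a nonnegative combination of the convex functions
$$r^1(h)|\pi^1(h)|^2=\sum_a r^1(h,a)^2/r^1(h).$$
Likewise, the cost is concave in $r^2$. A continuous convex–concave function on a product of compact convex sets has a saddle point [17]. For each $u$, choose one, and let $\varphi^k_u(x^k)$ be its mixed action at date 1.

Call a strategy *$\delta$-optimal* if it guarantees the value of $\Gamma^\eta(u)$ up to $\delta$.

**Lemma 5.** *Let $y$ be the mixed action chosen at date 1 by a $\delta$-optimal strategy of player $k$, or by a $\delta$-optimal lottery over strategies. Then $\mathbb E|y-\varphi^k_u(x^k)|^2\le\delta/\eta$.*

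*Proof.* Let the opponent use its saddle-point strategy, and fix a signal $x^k$. Let $Q(a)$ be player $k$'s least total cost after the first action $a$, omitting its own penalty at date 1. Choosing $y$ costs at least
$$\psi(y)=\langle y,Q\rangle+\eta|y|^2 .$$
The saddle-point strategy is a best response. Its conditional cost is therefore $\min_{Y^k}\psi$, attained at $\varphi^k_u(x^k)$. By strong convexity,
$$\psi(y)\ge\min_{Y^k}\psi+\eta|y-\varphi^k_u(x^k)|^2 .$$
Taking expectations proves the lemma. ∎

**Lemma 6.** *For every $\delta>0$ there are a finite $n$ and continuous maps $\sigma^k:Z_n\to Y^k$ such that, for every $u$,*
$$\mathbb E_u\big|\sigma^k(\beta_n(x^k))-\varphi^k_u(x^k)\big|^2\le\delta .\tag{C.1}$$

*Proof.* A *plan* for player $k$ maps each finite sequence of its own actions and observations to $Y^k$. A strategy assigns a plan to each initial signal. Let $g^k(s,p^k,p^{-k})$ be player $k$'s penalized cost from the initial state $s$ under a pair of plans, so that $g^2=-g^1$.

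Put $\delta'=\eta\delta/4$. The sets of plans are compact, and $g^k$ is continuous. Hence there are finite sets of plans $F^k$ such that any plan can be replaced by a member of $F^k$ while changing $g^k$ by at most $\delta'$, uniformly in $s$ and the opposing plan. These sets do not depend on $u$.

We use exponential weights in self-play [18], separately for each signal. Let $\lambda^k_0(x^k)$ be uniform on $F^k$, and define
$$\ell^k_m(x^k,p)=\mathbb E_u\big[g^k(s_1,p,\lambda^{-k}_m(x^{-k}))\mid x^k\big],$$
$$\lambda^k_{m+1}(x^k)(p)\propto\lambda^k_m(x^k)(p)\,e^{-\alpha\ell^k_m(x^k,p)},$$
where $g^k$ is extended linearly to lotteries.

By induction, $\lambda^k_m(x^k)$ is a continuous function of $\beta_m(x^k)$, and this function does not depend on $u$. Indeed, $\ell^k_m(x^k,p)$ is then the integral of a fixed continuous function on $\mathcal S\times Z_m$ against $\beta_{m+1}(x^k)$.

For losses in $[-G,G]$, the average regret of exponential weights over $n$ rounds is at most $\ln|F^k|/(\alpha n)+\alpha G^2/2$ [19, Thm. 2.2]. Choose $\alpha$ and $n$ so that this is at most $\delta'$ for both players. Let $\bar\lambda^k=\frac1n\sum_{m<n}\lambda^k_m$.

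Take expectations of the regret bounds over signals, and add the two players' inequalities. The realized costs cancel, so $\bar\lambda$ has gap at most $2\delta'$ against strategies with values in $F^k$. Its gap against all strategies of $\Gamma^\eta(u)$ is then at most $4\delta'=\eta\delta$. Thus each $\bar\lambda^k$ is $\eta\delta$-optimal.

Let $\sigma^k$ be the mean date-1 mixed action under $\bar\lambda^k$, viewed as a function on $Z_n$. Lemma 5 and Jensen's inequality give (C.1). ∎

*Proof of Theorem 3.* Fix $u$. Let $\pi$ be the profile generated by the policies of Lemma 6, and let $\pi^*$ be a saddle point of $\Gamma^\eta(u)$.

*Step 1: $\pi$ tracks $\pi^*$.* Let $u_t$ and $u^*_t$ be the laws of $(s_t,h^1_t,h^2_t)$ under $\pi$ and $\pi^*$. They are information structures with the same support. Put
$$d_t=\|u_t-u^*_t\|_1,\qquad e_t=\sum_k\mathbb E_{u_t}\|\pi^k(h^k_t)-\pi^{*k}(h^k_t)\|_1 .$$
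Then $d_1=0$ and $d_{t+1}\le d_t+e_t$.

The continuation of $\pi^*$ from date $t$ is a saddle point of $\Gamma^\eta(u^*_t)$, since otherwise a player could gain in $\Gamma^\eta(u)$ by deviating from date $t$ on. The costs in $\Gamma^\eta(u_t)$ and $\Gamma^\eta(u^*_t)$ differ by at most $Gd_t$. Both continuation strategies are therefore $2Gd_t$-optimal in $\Gamma^\eta(u_t)$, and Lemma 5 gives
$$\mathbb E_{u_t}|\pi^{*k}(h^k_t)-\varphi^k_{u_t}(h^k_t)|^2\le2Gd_t/\eta .$$

The hierarchy of the history $h^k_t$ under $\pi$ equals the hierarchy of the signal $h^k_t$ in $u_t$. Applying (C.1) to $u_t$ gives
$$\mathbb E_{u_t}|\pi^k(h^k_t)-\varphi^k_{u_t}(h^k_t)|^2\le\delta .$$
Together, these bounds yield
$$e_t\le2\sqrt A\,\big(\sqrt\delta+\sqrt{2Gd_t/\eta}\,\big).$$
By induction on $t$, for fixed $\eta$ and $H$ we have $\sum_{t\le H}e_t\to0$ as $\delta\to0$, uniformly in $u$.

*Step 2: arbitrary opponents.* Let $\tilde\pi^2$ be any strategy of the original game. Since $\pi^2$ gives every action probability at least $\eta/A$, a play of at most $H$ dates is at most $(A/\eta)^H$ times as likely under $(\pi^1,\tilde\pi^2)$ as under $\pi$. Replacing $\pi^1$ by $\pi^{*1}$ one date at a time, from date $H$ backward, gives
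$$|J_u(\pi^1,\tilde\pi^2)-J_u(\pi^{*1},\tilde\pi^2)|\le\frac{(A/\eta)^H\sum_{t\le H}e_t+2\gamma^H}{1-\gamma}.$$
The same bound holds with the players exchanged.

*Step 3: removing the penalty.* Mixing a strategy with the uniform action, with weight $\eta$ at each history, makes it admissible in $\Gamma^\eta(u)$. This changes $J_u$ by at most $2\eta/(1-\gamma)^2$. The penalty changes the cost by at most $\eta/(1-\gamma)$. Hence $\operatorname{Gap}_u(\pi^*)\le6\eta/(1-\gamma)^2$, and
$$\operatorname{Gap}_u(\pi)\le\frac{6\eta}{(1-\gamma)^2}+\frac{4\gamma^H}{1-\gamma}+\frac{2(A/\eta)^H}{1-\gamma}\sum_{t\le H}e_t .$$
Choose $\eta$, then $H$, then $\delta$, so that each term is at most $\varepsilon/3$. None of these choices depends on $u$. ∎
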